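# The Maximal Order of Newton–Moser Type Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterations $x_{n+1}=x_n-y_nf(x_n)$ for a simple root of a single equation, where $y_n$ is computed from $f'(x_0),\dots,f'(x_n)$ alone. The methods of Moser and of Ulm and Hald are of this kind, with orders $1.618\ldots$ and $2$. For $f\in C^3$, two more terms in Hald's update raise the order to $2.302\ldots$, without divisions or new evaluations. For real analytic $f$, the maximal order of the whole class is $2.481\ldots$, the largest root of $\lambda^3-2\lambda^2-2\lambda+2=0$. A rule with divisions and growing memory attains this order, and no locally convergent rule has a higher one.

## 1. Introduction

This paper concerns iterations for a simple root $\alpha$ of one real equation $f(x)=0$ which have the form

$$x_{n+1}=x_n-y_nf(x_n),\tag{1.1}$$

$$y_n=\Phi_n\big(f'(x_0),\dots,f'(x_n)\big).\tag{1.2}$$

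The functions $\Phi_n$ are arbitrary and may depend on the starting values $x_0,y_0$. We say that such a method is of *Newton–Moser type*, and call the sequence $\Phi_n$ its *rule*. Let $e_n=x_n-\alpha$. The order (R-order) is at least $\mu$ if, for every $1<\mu'<\mu$, we have $|e_n|\le\exp(-\mu'^{\,n})$ for all large $n$.

Newton's method is the case $y_n=1/f'(x_n)$. The division can be avoided by correcting $y_n$ with one of the residuals

$$d_n=1-y_nf'(x_n),\qquad \bar d_n=1-y_nf'(x_{n+1}).$$

Moser [9] takes $y_{n+1}=y_n(1+d_n)$ and obtains the order $(1+\sqrt5)/2$. Hald [7] points out that this is a poor return for the information used, and proves that $y_{n+1}=y_n(1+\bar d_n)$ gives order two. The latter scheme goes back to Ulm [11]. We ask how much further a change of rule can raise the order.

Later work has weakened the hypotheses of the quadratic scheme [5], or has reached order three with additional evaluations [6]. King [8] and Werner [12] obtain $1+\sqrt2$ by evaluating $f'$ at auxiliary points. Traub's interpolatory methods [10] have orders approaching three, but they need quotients of function values and differences of iterates. None of these faster methods has the form (1.1), (1.2), and we know of no earlier method of this form with order above two.

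The barrier for iterations without memory, conjectured by Kung and Traub and recently proved by Colbrook [4], does not apply, since $y_n$ carries memory. The closest result is that of Brent, Winograd and Wolfe [2]: a locally convergent method which uses $f$ and $f'$ at the iterates has order at most three. We borrow from them the idea of perturbing $f$ by functions which the method cannot see.

In Section 2 we give a rule without divisions which has order at least $(1+\sqrt{13})/2$ for $f\in C^3$. In Section 3 a Legendre transformation turns each step into a linear condition on the unknown function. In Section 4 we use this to reach, for analytic $f$, the order

$$\lambda=2.48119\ldots,\qquad \lambda^3-2\lambda^2-2\lambda+2=0.\tag{1.3}$$

In Sections 5 and 6 we prove that no locally convergent rule does better, with no assumption of continuity, stationarity or bounded memory. We make no claim about systems of equations. We also leave open the best order for rules without divisions, which by our results lies between $2.302\ldots$ and $\lambda$.

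## 2. A Faster Scheme without Divisions

We combine the two residuals and use (1.1) together with

$$y_{n+1}=y_n\Big(1+\bar d_n+\tfrac54\bar d_n^{\,2}-\tfrac14d_n^2\Big).\tag{2.1}$$

Let $g_n=f(x_n)/e_n$, with $g_n=f'(\alpha)$ if $e_n=0$, and let $r_n=1-y_ng_n$. Then $e_{n+1}=r_ne_n$.

**Theorem 1.** *Let $f$ be of class $C^3$ near the simple root $\alpha$, and let $\lambda_1=(1+\sqrt{13})/2$. There is a constant $K\ge1$ such that the numbers*

$$s_n=\max\big\{K|e_n|,\ (K|r_n|)^{1/(\lambda_1-1)}\big\}$$

*satisfy $s_{n+1}\le s_n^{\lambda_1}$ for all $n$, provided $s_0<1$.*

*Remark.* The condition $s_0<1$ holds if $e_0$ and $d_0$ are small, and then the order is at least $\lambda_1=2.302\ldots$. If $y_0=1/f'(x_0)$, the estimate (2.2) below shows that $e_1,\dots,e_5$ vanish with $e_0$ to the orders $2,5,11,26,59$ at least. Newton's method gives $2,4,8,16,32$.

*Proof.* Suppose that $\varepsilon=|e_n|+|r_n|$ is small, so that $y_n$ is bounded. Put $u=\frac12y_nf''(\alpha)e_n$. Taylor's formula gives

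$$d_n=r_n-u+O(\varepsilon^2),\qquad \bar d_n=r_n+u+O(\varepsilon^2),$$

$$y_ng_{n+1}=1-\bar d_n-r_nu+O(\varepsilon^3).$$

Hence $\frac14(\bar d_n^{\,2}-d_n^2)=r_nu+O(\varepsilon^3)$. With $v=\bar d_n+r_nu$, the factor in (2.1) is therefore $1+v+v^2+O(\varepsilon^3)$, and

$$r_{n+1}=1-(1-v)(1+v+v^2)+O(\varepsilon^3).$$

It follows that

$$|r_{n+1}|\le C(|e_n|+|r_n|)^3.\tag{2.2}$$

Choose $K$ so large that $K^2\ge8C$ and that (2.2) holds when $\varepsilon\le2/K$. If $s_n<1$, then $K|e_n|\le s_n$ and $K|r_n|\le s_n^{\lambda_1-1}\le s_n$. Thus $K|e_{n+1}|\le s_n^{\lambda_1}$ and $K|r_{n+1}|\le s_n^3$. Since $\lambda_1(\lambda_1-1)=3$, the theorem follows. ∎

## 3. A Linear Formulation

Let $f$ be real analytic with $f'(\alpha)f''(\alpha)\ne0$. Near $\alpha$ we can use $q=1/f'(x)$ as the independent variable. Define

$$N(q)=x-qf(x).$$

This is the Newton iterate of $x$, and also a Legendre transform of the inverse function of $f$. Since $dx=q\,df$, we have

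$$f=-N'(q),\qquad x=N(q)-qN'(q).\tag{3.1}$$

Conversely, any $N$ with $qN''\neq0$ on an interval determines by (3.1) a function $f$ with $f'=1/q$. The root corresponds to the critical point $c=1/f'(\alpha)$ of $N$, and $\alpha=N(c)$.

We write

$$q_n=1/f'(x_n),\qquad s=q-c,\qquad t_n=q_n-c,\qquad w_n=y_n-q_n,$$

and introduce the linear functionals

$$X_nh=h(q_n)-q_nh'(q_n),\qquad T_nh=h(q_n)+w_nh'(q_n),\qquad \ell_n=X_{n+1}-T_n.$$

By (3.1), $x_n=X_nN$ and $x_{n+1}=T_nN$. Each step of the iteration thus yields the linear condition

$$\ell_nN=0,\tag{3.2}$$

whose coefficients are known to the rule once $f'(x_{n+1})$ has been evaluated. Note that $\ell_n$ annihilates constants.

We have $T_ns^k=t_n^{k-1}(t_n+kw_n)$. Expanding $N$ at $c$ gives

$$e_{n+1}=T_nN-N(c)=\tfrac12N''(c)\,t_n(t_n+2w_n)+O\big(t_n^2(|t_n|+|w_n|)\big).\tag{3.3}$$

Moreover $e_n=-cN''(c)t_n+O(t_n^2)$, so that $|e_n|$ and $|t_n|$ are comparable. By (3.3), a good rule must estimate $t_n$ and take $w_n$ close to $-t_n/2$.

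## 4. Schemes with Longer Memory

Fix $m\in\{1,2,\dots,\infty\}$ and let $\lambda_m$ be the positive root of

$$1=\mu^{-1}+3\mu^{-2}+\sum_{k=3}^{m+1}\mu^{-k}.$$

These numbers increase to $\lambda_\infty=\lambda$.

**Table 1**

| $m$ | 1 | 2 | 3 | 4 | $\infty$ |
|---|---|---|---|---|---|
| $\lambda_m$ | 2.303 | 2.414 | 2.455 | 2.471 | 2.481 |

Take $y_0=q_0$. At step $n\ge1$ put $r=\min(m,\lceil n/2\rceil)$, $u=q-q_n$ and $u_j=q_j-q_n$. Determine

$$P=\beta_1u+\tfrac12u^2+\beta_3u^3+\dots+\beta_{r+1}u^{r+1}$$

from the $r$ linear equations

$$\ell_jP=0,\qquad n-r\le j<n.\tag{4.1}$$

Let

$$\Pi_n=|u_{n-1}|^3|u_{n-2}|\cdots|u_{n-r}|,\qquad \tau_n=\Pi_n\exp\sqrt{\big|\log|u_{n-1}|\big|}.$$

If $|\beta_1|>\tau_n$, set $y_n=q_n-\beta_1/2$. Otherwise, and also if $\beta_1$ or $\tau_n$ is undefined, set $y_n=q_n$.

**Theorem 2.** *Let $f$ be real analytic near $\alpha$, with $f'(\alpha)f''(\alpha)\ne0$. If $x_0$ is sufficiently close to $\alpha$, this rule converges with order at least $\lambda_m$. After a change in the first two steps, the same holds at every simple root of a real analytic function.*

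*Remark.* The test against $\tau_n$ is needed when $t_n$ happens to be so small that $\beta_1$ does not approximate it. Without the test, later systems (4.1) might be nearly singular.

*Proof.* We may assume that no $t_n$ vanishes. We show by induction that

$$w_j=0\quad\text{or}\quad |w_j/t_j+\tfrac12|\le\tfrac1{20}.\tag{4.2}$$

Suppose this holds for $j<n$. By (3.3), $|t_{j+1}|\le C_1t_j^2$ for a fixed $C_1$, so $|C_1t_j|\le|C_1t_0|^{2^j}$. If $t_0$ is small, then $u_j/t_j$ is close to one and $|u_{j+1}|\le Cu_j^2$ for $j<n$. Now

$$\ell_ju^k=u_{j+1}^k-kq_{j+1}u_{j+1}^{k-1}-u_j^{k-1}(u_j+kw_j).$$

For $k=1$ this is close to $-c\ne0$. For $k\ge3$ the last term dominates by (4.2), and

$$\tfrac1{10}|u_j|^k\le|\ell_ju^k|\le Ck|u_j|^k.$$

Write

$$N/N''(q_n)=b_0+b_1u+\tfrac12u^2+b_3u^3+\dots+b_{r+1}u^{r+1}+R.$$

Then $b_1=t_n+O(t_n^2)$, and Cauchy's estimates give $|\ell_jR|\le C^r|u_j|^{r+2}$. By (3.2) and (4.1), the differences $\beta_k-b_k$ satisfy

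$$\sum_k(\beta_k-b_k)\,\ell_ju^k=\ell_jR.$$

We apply Cramer's rule. The columns of the matrix have the sizes $|u_j|^k$ with $k=0,3,4,\dots,r+1$. In the expansion of its determinant, the largest product of such powers is $|u_{n-2}|^3\cdots|u_{n-r}|^{r+1}$. Every other product is smaller by a factor of at most $C|t_{n-r}|$. Since $n-r\ge r-1$, this factor outweighs the number of terms and all the constants, which together are at most $e^{Cr^2}$. Hence one term dominates and the system is nonsingular.

In the numerator for $\beta_1-b_1$ the exponents are $3,4,\dots,r+2$, and the largest product is $|u_{n-1}|^3|u_{n-2}|^4\cdots|u_{n-r}|^{r+2}$. Consequently

$$|\beta_1-b_1|\le e^{Cr^2}\Pi_n\le\tau_n/100,$$

where the last inequality holds for all $n$ if $t_0$ is small.

If $|\beta_1|>\tau_n$, this gives (4.2) for $j=n$, and $t_n+2w_n=O(\tau_n+t_n^2)$. If $|\beta_1|\le\tau_n$, then $w_n=0$ and $|t_n|\le2\tau_n$. In both cases (3.3) yields

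$$|t_{n+1}|\le C|t_n|(\tau_n+t_n^2).$$

Put $A_n=-\log|t_n|$. For every finite $m'\le m$, every $\varepsilon>0$ and all large $n$, we obtain

$$A_{n+1}\ge\min\big\{(3-\varepsilon)A_n,\ A_n+(3-\varepsilon)A_{n-1}+A_{n-2}+\dots+A_{n-m'}\big\}.$$

By induction, $A_n$ is bounded below by a positive multiple of $\mu^n$ for each $1<\mu<\lambda_{m'}$. This proves the first assertion.

For the second, begin with two Newton steps and form $|q_0(q_2-q_1)|/(q_1-q_0)^2$. If $f''(\alpha)\neq0$, then $t_1\sim-t_0^2/(2c)$ by (3.3), and the quotient tends to $\frac12$ as $x_0\to\alpha$. If $f''(\alpha)=0$ and $f$ is not linear, then $1/f'(x)-1/f'(\alpha)$ has a zero of order $k\ge2$. In that case Newton's method has order $k+1$, and the quotient tends to zero. We therefore start the above rule at $x_2$ if the quotient exceeds $\frac14$, and continue with Newton's method otherwise. A linear equation is solved in the first step. ∎

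## 5. The Order Barrier

Let $f_0$ be real analytic near a root $\alpha_0$, with $f_0'(\alpha_0)f_0''(\alpha_0)\ne0$. Let $B$ be a sufficiently small compact interval with midpoint $\alpha_0$. Let $U$ be any neighborhood of $f_0$ in $C^k(B)$, where $k\ge1$ is arbitrary.

**Theorem 3.** *For every rule (1.2) and every $x_0\ne\alpha_0$ in $B$ there is a real analytic $f\in U$, with a simple root $\alpha\in B$, for which one of the following holds. Either some iterate leaves $B$, or*

$$|e_n|\ge\exp(-\mu^n)\quad\text{for every }\mu>\lambda\text{ and all large }n.$$

*Remark.* As in [2], local convergence means that for all $f$ near $f_0$ the iterates remain near the root and converge to it. The order of the method is the infimum of the orders over these $f$. Theorems 2 and 3 thus show that the maximal order of a method of Newton–Moser type is $\lambda$.

The error bounds in [7] are invariant under a change of the unit of length. For bounds of that kind, the barrier extends to rules which use the function values continuously, and in particular to all polynomial rules.

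**Corollary.** *Let $y_n$ be a continuous function of all the data $x_j,f(x_j),f'(x_j)$, $j\le n$, defined whenever the derivative values are nonzero. Then there is an analytic $f\in U$ with the following property. For no $\mu>\lambda$ and no constant $C$ do the iterates for $\tau f(x/\tau)$, started at $\tau x_0$, remain in $\tau B$ and satisfy $|e_n|\le C\exp(-\mu^n)|e_0|$ for all $n$ and all $0<\tau\le1$.*

*Proof.* Setting the arguments $x_j$ and $f(x_j)$ equal to zero gives a rule (1.2). Take $f$ from Theorem 3 for this rule, with $U$ so small that $f'\neq0$ on $B$. As $\tau\to0$, the rescaled iterates $x_n/\tau$ converge to the iterates of this rule for $f$. These would remain in $B$ and inherit the error bound, which is a contradiction. ∎

We begin the proof of Theorem 3 by constructing $f$. Let $N_0$ and $c_0$ correspond to $f_0$. Choose $\rho\le\frac12$ so that $N_0$ is analytic and bounded in the disc $|q-c_0|<2\rho$, and $qN_0''\ne0$ on $J=[c_0-\rho,c_0+\rho]$. We take $B$ inside the interior of the image of $J$ under (3.1).

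Let $H$ be the Banach space of bounded analytic functions in this disc which are real on the real axis, with the supremum norm. Choose a closed ball $\mathcal B$ about $N_0$, of radius at most one, so small that for $N\in\mathcal B$:

- $|N''|$ is uniformly bounded below on $J$, and $N'$ has a zero $c(N)$ within $\rho/2$ of $c_0$;
- the function $f$ given by (3.1) is defined on $B$, lies in $U$, and has its root in $B\setminus\{x_0\}$.

If an iterate leaves $B$ for some $N\in\mathcal B$, there is nothing to prove. So we assume that this never happens. Then all $q_n$ lie in $J$ and $|t_n|\le1$. Put

$$V_n=\{h\in H:\ \ell_0h=\dots=\ell_{n-1}h=0\}.$$

This space contains $N$ and the constants.

**Lemma 1.** *There are $N\in\mathcal B$ and a constant $C$ such that, with $\Lambda_n=e^{C(n+1)^2}$, for all $n$ and all $h\in V_n$,*

$$|h'(z)|\le\Lambda_n\|h\|\,|z-c|\qquad\text{if } z=q_n+kw_n\in J,\quad k=0,1,\dots,n,\tag{5.1}$$

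$$|T_nh-h(c)|\le\Lambda_n\|h\|\,|t_{n+1}|.\tag{5.2}$$

*Proof.* Both left sides are unchanged when a constant is added to $h$. It therefore suffices to consider $h$ in $W_n=\{h\in V_n:X_0h=0\}$.

We construct nested closed sets $\mathcal B_n\subset\mathcal B$, starting with $\mathcal B_0=\mathcal B\cap(N_0+W_0)$. Each $\mathcal B_n$ is a ball in the affine space through its center parallel to $W_n$, where $W_n$ is formed from the iteration for that center. By (3.2) and induction, all members of $\mathcal B_n$ have the same $q_0,\dots,q_n$ and $w_0,\dots,w_n$.

On $\mathcal B_n$ consider the functions

$$E(N)=N'(z),\qquad E(N)=T_nN-N(c(N))=e_{n+1},$$

with $z$ as in (5.1). Their derivatives in the direction $h$ are $h'(z)$ and $T_nh-h(c(N))$. We claim that for each of them, any ball of radius $r$ in $\mathcal B_n$ contains a ball of radius $r/C$ on which

$$\|E'(N)\|\le(C/r)|E(N)|.\tag{5.3}$$

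Here the norm is taken on $W_n$.

Let $M$ be the center of the given ball, and let $\eta$ be the supremum of $|E|$ on the concentric ball of radius $r/2$. It is enough to prove that $\|E'\|\le C\eta/r$ on the whole ball. Indeed, we can then choose the new center at a point of the half ball where $|E|\ge\eta/2$. For affine $E$ the bound is clear.

For the second function, put $c=c(M)$ and write

$$E(M+h)=E(M)+E'(M)h+Q(h),\qquad Q(h)=(M+h)(c)-(M+h)\big(c(M+h)\big).$$

The shift $|c(M+h)-c|$ is comparable to $|h'(c)|$. Hence $Q$ has constant sign and $|Q(h)|$ is comparable to $h'(c)^2$. Adding the formulas for $h$ and $-h$ gives $|Q(h)|\le4\eta$ when $\|h\|\le r/2$. If $D$ is the norm of $h\mapsto h'(c)$ on $W_n$, it follows that

$$r^2D^2\le C\eta,\qquad r\|E'(M)\|\le C\eta.$$

For $N$ in the ball we have $|c(N)-c|\le CrD$. Since $E'(N)h-E'(M)h=h(c)-h(c(N))$, we get $\|E'(N)-E'(M)\|\le CrD^2\le C\eta/r$. This proves the claim.

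Apply the claim successively to the at most $n+2$ functions $E$. Intersect the final ball with the affine space through its center parallel to $W_{n+1}$, and call the result $\mathcal B_{n+1}$. The radii tend to zero, and at stage $n$ they are at least $e^{-C(n+1)^2}$. The sets therefore have a common point $N$. For this $N$, (5.3) gives (5.1) and (5.2), because $|N'(z)|\le C|z-c|$ and $|e_{n+1}|\le C|t_{n+1}|$. ∎

## 6. The Growth of the Accuracy

We now fix the function $N$ of Lemma 1 and bound the errors from below. The polynomial

$$\Omega_n=\prod_{j<n}(1-s/t_j)^2$$

has double zeros at $q_0,\dots,q_{n-1}$. Thus $\Omega_n\in V_{n-1}$ and $T_{n-1}\Omega_n=0$. By (5.2), starting from $t_0\ne0$, we find inductively that

$$|t_n|\ge e^{-Cn^2}\prod_{j<n}t_j^2>0.\tag{6.1}$$

This is the estimate behind the bound three of [2], and we must improve on it. Let $L_n=-\sum_{j<n}\log|t_j|$. We shall prove that for each fixed $K$,

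$$L_{p+K}\le4\lambda^K(L_p+p^3)\qquad\text{for all large }p.\tag{6.2}$$

Iterating (6.2) gives $\limsup L_n^{1/n}\le4^{1/K}\lambda$. Letting $K\to\infty$ then proves Theorem 3.

Suppose that (6.2) fails on an infinite set of $p$, and take limits along a free ultrafilter on this set. For a quantity $u$ depending on $p$, define

$$\nu(u)=\lim\frac{-\log|u|}{L_p+p^3}.$$

Then $\nu(uv)=\nu(u)+\nu(v)$. Also $\nu(u+v)\ge\min\{\nu(u),\nu(v)\}$, with equality if the two values differ. Factors between $e^{-Cp^2}$ and $e^{Cp^2}$, such as $\Lambda_n$, have $\nu=0$.

From now on a *time* is an index $n=p+i$ with $i$ fixed, $0\le i\le K$. Put

$$a_n=\nu(t_n),\qquad S_n=\nu\Big(\prod_{j<n}t_j\Big),\qquad \vartheta_n=\nu\Big(\min_{j<n}|t_j|\Big).$$

We have $0\le\vartheta_n\le S_n$ and $S_p\le1$. By (6.1), $a_n\le2S_n$, so all these numbers are finite. Our assumption says that $S_{p+K}\ge4\lambda^K$.

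For $h=\sum h_js^j\in H$ with $\nu(\|h\|)>-\infty$ and for $a>0$, let

$$\nu_a(h)=\min_j\big(\nu(h_j)+ja\big).$$

Taylor's formula, with a remainder of sufficiently high fixed order, shows that

$$\nu(h(z))\ge\nu_a(h),\qquad \nu(h'(z))\ge\nu_a(h)-a\qquad\text{if }\nu(z-c)\ge a.\tag{6.3}$$

The next definition records which perturbations of $N$ are still invisible to the rule. A time $n$, with $a=a_n$, is *regular with exponents* $(\delta,\sigma)$ if

$$a>\vartheta_n,\qquad S_n\le\sigma,\qquad \delta\le\sigma+3a,$$

and $V_n$ contains functions $\psi_1=s+O(s^3)$ and $\psi_k=s^k+O(s^{k+1})$, for each $k\ge3$, such that:

- **(R1)** $\nu(\|\psi_1\|)\ge-\delta$ and $\nu(\|\psi_k\|)\ge-\sigma$.
- **(R2)** $\nu_a(\psi_k-s^k)>ka$. If $\delta<\frac32a$, then $\nu_a(\psi_k-s^k)\ge(k+\frac12)a$.
- **(R3)** $\nu_a(\psi_1-s)\ge0$. If $\delta<2a+\sigma$, then $\nu_a(\psi_1-s)>a$.

Thus $\delta$ limits what the rule can know about $c$, and $\sigma$ limits what it can know about the higher Taylor coefficients of $N$. A typical step replaces $(a,\delta,\sigma)$ by at most $(a+\delta,\ \sigma+3a,\ \sigma+a)$. The characteristic polynomial of this linear map is the one in (1.3).

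We use the corresponding left eigenvector to define the *weight* of a regular time:

$$\Psi_n=a+\kappa_1\delta+\kappa_2\sigma,\qquad \kappa_1=\frac1\lambda=0.403\ldots,\qquad \kappa_2=\frac1{\lambda(\lambda-1)}=0.272\ldots.$$

By (1.3),

$$\lambda\Psi_n=(a+\delta)+\kappa_1(\sigma+3a)+\kappa_2(\sigma+a).\tag{6.4}$$

**Lemma 2.** *If $a_n>2\vartheta_n$, then $n$ is regular with $\sigma=2S_n$ and $\delta=2S_n+\vartheta_n$. Its weight satisfies $\Psi_n\le3.36S_n+0.41\vartheta_n$.*

*Proof.* We drop the index $n$. The coefficients of $s^j$ in $\Omega$ and $1/\Omega$ have $\nu\ge-j\vartheta$, and $\nu(\|\Omega\|)\ge-2S$.

For $k\ge1$, let $\chi_k$ be $\Omega$ times the Taylor polynomial of degree $k$ of $1/\Omega$. Then $\chi_k=1+O(s^{k+1})$, its coefficients obey the same bounds, and $\nu(\|\chi_k\|)\ge-2S-k\vartheta$. By (6.3),

$$\nu(X\chi_k-1)\ge a-2\vartheta>0.$$

Therefore $\beta_k=X(s^k\Omega)/X\chi_k$ satisfies $\nu(\beta_k)\ge(k-1)a$. The function $s^k\Omega-\beta_k\chi_k$ has double zeros at the earlier nodes and is annihilated by $X_n$, so it lies in $V_n$. The same is then true of

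$$h_k=s^k\Omega-\beta_k(\chi_k-1).$$

For $k\ge3$ take $\psi_k=h_k$. Since $(k-1)a\ge k\vartheta$, we have $\nu(\|\psi_k\|)\ge-2S$, and the coefficient of $s^j$ has $\nu\ge-(j-k)\vartheta$. Hence

$$\nu_a(\psi_k-s^k)\ge ka+(a-\vartheta)>(k+\tfrac12)a.$$

To obtain $\psi_1$, remove the term in $s^2$ from $h_1$ by subtracting a multiple of $N-N(c)\in V_n$. The multiplier has $\nu\ge-2\vartheta$. So $\nu(\|\psi_1\|)\ge-2S-\vartheta$, and the coefficient of $s^j$ has $\nu\ge-j\vartheta$. This gives $\nu_a(\psi_1-s)\ge3(a-\vartheta)>a$.

Finally $a\le2S$, so $\Psi\le2(1+\kappa_1+\kappa_2)S+\kappa_1\vartheta$. ∎

**Lemma 3.** *If $n$ is regular with exponents $(\delta,\sigma)$, then $a_n\le\delta$. If also $a_{n+1}>a_n$, then $n+1$ is regular with exponents for which $\Psi_{n+1}\le\lambda\Psi_n$.*

*Remark.* A rule may choose $w_n$ near $-t_n/k$ with $k\ge3$. The step is then only quadratic, but one Taylor coefficient nearly drops out of (3.2), and later steps may profit. Special nodes are exploited in a similar way by Brent [1]. The main point of the lemma is that the profit never exceeds the loss. The elimination in the proof is the one familiar from generalized Richardson extrapolation [3].

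*Proof.* We drop the index $n$ and mark quantities at time $n+1$ with a tilde.

*Step 1.* Suppose $\delta<2a+\sigma$. By (R3) and (6.3), $\nu(\psi_1'(z))=0$ whenever $\nu(z-c)\ge a$. Then (5.1) gives

$$\nu(t+kw)\le\delta\qquad\text{if }\nu(t+kw)\ge a.\tag{6.5}$$

The case $k=0$ shows that $a\le\delta$. If $\delta\ge2a+\sigma$, this inequality is trivial. From now on assume $\tilde a>a$.

*Step 2.* Let $b=\min\{a,\nu(w)\}$. This is finite, because $wN'(q_n)$ is bounded. Call an integer $k\ge1$ *resonant* if $\nu(t+kw)>b$. Resonance forces $\nu(w)=a=b$, and at most one integer can be resonant.

By (3.3), $\tilde a=a+b$ if $2$ is not resonant, and $\tilde a>2a$ if it is. In particular $b>0$ and $\tilde a\ge a+b$.

Since $\psi_k-s^k=O(s^{k+1})$ and $\psi_1-s=O(s^3)$, conditions (R2) and (R3) imply

$$\nu_{\tilde a}(\psi_k-s^k)\ge k\tilde a+(\tilde a-a),\qquad \nu_{\tilde a}(\psi_1-s)\ge3(\tilde a-a).\tag{6.6}$$

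By (6.3), we have $\nu(Th)\ge\nu_a(h)-a+b$ and $\nu(X_{n+1}h)\ge\nu_{\tilde a}(h)-\tilde a$.

For $k\ge3$ it follows that both $T(\psi_k-s^k)$ and $X_{n+1}\psi_k$ have $\nu>(k-1)a+b$. Since $Ts^k=t^{k-1}(t+kw)$, we conclude that

$$\nu(\ell\psi_k)\ge(k-1)a+b,\quad\text{with equality unless $k$ is resonant}.\tag{6.7}$$

The same statement holds for $T\psi_k$.

The numbers $\ell s$, $T(\psi_1-s)$ and $X_{n+1}(\psi_1-s)$ have $\nu$ at least $0$, $b-a$ and $2\tilde a-3a$, respectively. Hence

$$\nu(\ell\psi_1)\ge b-a.\tag{6.8}$$

*Step 3.* We show that

$$\tilde a\le a+\delta.\tag{6.9}$$

If $\tilde a\le2a$, this follows from Step 1. Otherwise $2$ is resonant, so $1$ and $3$ are not, and $b=a$. If $\delta<2a+\sigma$, then (R3) gives $\nu(T\psi_1)=a$, and (6.9) follows from (5.2) with $h=\psi_1$. If $\delta\ge2a+\sigma$, we apply (5.2) to $\psi_3$ and get $\tilde a\le3a+\sigma\le a+\delta$.

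*Step 4.* Define functions in $V_{n+1}$ by

$$\tilde\psi_k=\psi_k-\beta\psi_j,\qquad \beta=\ell\psi_k/\ell\psi_j.$$

The pivot is normally $j=k+1$ for $k\ge3$, and $j=3$ for $k=1$. If the pivot is not resonant, (6.7) and (6.8) give $\nu(\beta)\ge-a$ for $k\geq 3$ and $\nu(\beta)\ge-3a$ for $k=1$. Since $\nu_{\tilde a}(\psi_j)=j\tilde a$, the function $\tilde\psi_k$ then also satisfies (6.6).

Suppose that some $j\ge3$ is resonant. Then $b=a$ and $\tilde a=2a$, and exactly one of the new functions has $j$ as its normal pivot. There are two cases.

(a) If $\delta\ge\frac32a$, use the pivot $j+1$ for this function, and put $\gamma=a$. The bound for $\nu(\beta)$ is lowered by $\gamma$. The bounds (6.6) remain true for the new function, because raising the pivot contributes $\tilde a>\gamma$.

(b) If $\delta<\frac32a$, keep the pivot $j$ and put $\gamma=\delta-a<a/2$. By (6.5), $\nu(Ts^j)\le ja+\gamma$. By (R2), $\nu(T(\psi_j-s^j))\ge(j+\frac12)a$. Also $\nu(X_{n+1}\psi_j)\ge2(j-1)a\ge(j+1)a$. Hence $\nu(\ell\psi_j)\le ja+\gamma$. The bound for $\nu(\beta)$ and the bounds (6.6) for the new function are lowered by at most $\gamma$.

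*Step 5.* Set

$$\tilde\delta=\sigma+3a+\gamma_1,\qquad \tilde\sigma=\sigma+a+\gamma_2,$$

where

$$(\gamma_1,\gamma_2)=\begin{cases}(a,0)&\text{if }\tilde a\le\frac32a,\\ (\gamma,0)&\text{if $3$ is resonant},\\ (0,\gamma)&\text{if some $j\ge4$ is resonant},\\ (0,0)&\text{otherwise.}\end{cases}$$

These cases are mutually exclusive. The inequalities $\tilde a>\vartheta_{n+1}$, $S_{n+1}\le\tilde\sigma$ and $\tilde\delta\le\tilde\sigma+3\tilde a$ are immediate. Condition (R1) follows from Step 4 and $\delta\le\sigma+3a$.

The first parts of (R2) and (R3) follow from Step 4. If $\tilde\delta<\frac32\tilde a$, then $\tilde a>2a$. So (6.6) holds without loss, and $\tilde a-a>\tilde a/2$. This completes (R2).

If $\tilde a\le\frac32a$, then $\tilde\delta\ge2\tilde a+\tilde\sigma$, and nothing more is required in (R3). If $\tilde a>\frac32a$, then $3(\tilde a-a)>\tilde a$, and in case (b) also $3(\tilde a-a)-\gamma>2a=\tilde a$. This completes (R3).

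By (6.4),

$$\lambda\Psi_n-\Psi_{n+1}=(a+\delta-\tilde a)-\kappa_1\gamma_1-\kappa_2\gamma_2.$$

The first term is nonnegative by (6.9). It is at least $a/2$ if $\tilde a\le\frac32a$. In cases (a) and (b) it equals $\delta-a\ge\gamma/2$. Since $\kappa_1,\kappa_2<\frac12$, the difference is nonnegative in every case. ∎

*Completion of the proof of Theorem 3.* We go through the times $p,\dots,p+K$ and mark some of them as regular. A time whose predecessor is marked is itself marked if Lemma 3 applies, that is, if $a$ has increased. Any other time $n$ is marked if Lemma 2 applies, that is, if $a_n>2\vartheta_n$.

Let $G_n=8\lambda^{n-p}$. We prove by induction that

$$\Psi_n\le G_n\ \text{ at marked times},\qquad a_n\le0.72\,G_n,\qquad S_n\le0.49\,G_n.\tag{6.10}$$

The third bound holds at time $p$. It propagates by means of the second, because $0.49+0.72<0.49\lambda$.

At a marked time we have $\delta\ge a_n$ and $\sigma\ge S_n$, so

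$$\Psi_n\ge1.40\,a_n+0.27\,S_n.\tag{6.11}$$

At such a time the second bound therefore follows from the first. Lemma 3 carries the first bound from one marked time to an adjacent one. It remains to treat the stretches of unmarked times.

Suppose first that no time before $p+i$ is marked. Then $\vartheta_{p+i}\le2^i$ and $S_{p+i}\le2^{i+1}$. If $p+i$ is unmarked, then $a_{p+i}\le2^{i+1}$. If it is marked, Lemma 2 gives $\Psi_{p+i}\le8\cdot2^i$. Both bounds agree with (6.10).

Suppose next that $n$ is marked and $n+1$ is not. Then $a_{n+1}\le a_n$, and $a_{n+j}\le2^{j-1}a_n$ as long as the times remain unmarked. This agrees with (6.10). If $n+j$, with $j\ge2$, is the next marked time, then

$$\vartheta_{n+j}\le2^{j-2}a_n,\qquad S_{n+j}\le S_n+2^{j-1}a_n.$$

Lemma 2 and (6.11) now give

$$\Psi_{n+j}\le2^{j-2}(3.36\,S_n+7.13\,a_n)\le2^{j-2}(5.1\,\Psi_n+2S_n)\le2^{j-2}\cdot6.08\,G_n.$$

Since $\lambda^2>6.15$, the last expression is at most $G_{n+j}$. This proves (6.10).

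In particular $S_{p+K}\le3.92\,\lambda^K$, which contradicts $S_{p+K}\ge4\lambda^K$. Hence (6.2) holds, and Theorem 3 is proved. ∎
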